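\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\diamond$\par\medskip}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\xx}{\mathbb{X}}
\newcommand{\uu}{\mathbb{U}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\UnSat}{\mathrm{UnSat}}
\newcommand{\mean}{\mathrm{mean}}

\title{Recall, Patience, and Satisficing Paths of Length Three\\ in Generic Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A game is generalized weakly acyclic (a GenWAG) if a pure equilibrium can be reached from every joint policy by revisions that never move a best-responding player. With two players and generic costs, it is enough that a pure equilibrium exists. With more players this is false, and the counterexamples survive perturbation. We show that they disappear once policies may depend on the previous period and the players are patient. For any number of players, any transition kernel, and all costs outside finitely many hyperplanes, if the discount factors are close enough to one, then every non-equilibrium joint policy with recall is joined to \emph{every} joint policy by a satisficing path of length three. Such a game is therefore a GenWAG if and only if it has a pure equilibrium. None of recall, patience and genericity can be dropped. We also characterize the GenWAGs with recall at arbitrary discount factors, and we show that a polynomial horizon is enough patience for randomly perturbed games with deterministic transitions. As a consequence, independent Q-learners who add their own last cost to the state converge almost surely to equilibrium in generic patient games that have a pure one.
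\end{abstract}

\section{Introduction}

This paper identifies a large class of $n$-player stochastic games in which a pure equilibrium can be found by satisficing whenever one exists. Under satisficing, a player who is best responding keeps its policy, and any other player may switch to any policy. \citet{source} call a game \emph{generalized weakly acyclic} (a GenWAG) if such revisions can lead from every pure joint policy to a pure equilibrium. They show that this class strictly contains the weakly acyclic games of \citet{young93}, and they extend the decentralized Q-learning algorithm of \citet{AY} to it.

The reach of that algorithm depends on which games are GenWAGs. For two players, \citet{source} show that one strict pure equilibrium suffices, so for generic costs existence is the only issue. For $n$ players, their sufficient conditions require weak acyclicity, symmetry, or control over the equilibria of induced subgames. Some restriction is unavoidable. \citet{HM} gave a three-player game with unique best responses in which satisficing can be trapped away from the pure equilibrium; see also \citet{jaggard}. \citet{JSST,JSST2} show that bad games form a small fraction of large generic games, but they still fill open sets of costs.

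All of these counterexamples concern policies that ignore past play. We let policies depend on the last $M\ge1$ periods, as is customary in the study of repeated games, and we leave the revision rule unchanged. We find that for patient players the two-player result then holds for every $n$. The reason is that one unsatisfied player can adopt a trigger policy, which converts an arbitrarily small influence on another player's cost into a decisive incentive. The difficulty is that the remaining players are frozen at arbitrary policies with the same recall. Those policies may punish the deviation that the trigger is meant to reward, and they may make that deviation hard to recognize.

Several ideas used here come from earlier work. The plan of enlarging the set of unsatisfied players is due to \citet{paths}, who used it to construct exact satisficing paths in mixed strategies for normal-form games. Their argument relies on continuity and has no pure-strategy counterpart. Satisficing paths themselves were introduced by \citet{YAY}. Trigger strategies go back to \citet{friedman}, and attention to a player's worst continuation goes back to \citet{abreu}. Memory has also been placed in the \emph{revision rule}, as in the 2-recall dynamics of \citet{HM} and the mood variables of \citet{young09}. Those rules spread discontent by making some best-responding players move, so they are not satisficing.

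On the learning side, \citet{FY} show that hypothesis testers who observe one another's actions are near a subgame perfect equilibrium most of the time. The closest result on Q-learning with recall is that of \citet{AMPP}. They prove that strict finite-recall equilibria of repeated games are learned from nearby initial conditions, and they deduce a folk theorem. Our guarantee is global and covers stochastic games. Unlike theirs, it uses synchronized exploration phases.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item[(i)] Theorem~\ref{thm:main} is the main result. In a generic game with recall and patient players, every joint policy can be reached from every non-equilibrium joint policy in three satisficing steps. The same holds for $\epsilon$-satisficing, with a tolerance that does not shrink as the players become more patient.
\item[(ii)] Example~\ref{ex:trap} shows that recall, patience and genericity are each needed. It also shows that recall and patience do not produce weak acyclicity under best replies.
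\item[(iii)] Theorem~\ref{thm:faces} describes the reachable joint policies at arbitrary discount factors. With recall and unique best replies, a pure equilibrium in every induced subgame is sufficient for a GenWAG, apart from two small game sizes that we do not treat.
\item[(iv)] Theorem~\ref{thm:smoothed} shows that, for randomly perturbed games with deterministic transitions, a horizon $1/(1-\beta)$ polynomial in the size of the game is enough.
\item[(v)] Theorem~\ref{thm:learning} and Corollary~\ref{cor:folk} give almost sure convergence of independent Q-learners, without action sharing, and a folk theorem for their limits.
\end{itemize}

\section{Stochastic Games with Recall}

A finite stochastic game $\GG$ has players $[n]=\{1,\dots,n\}$ with $n\ge2$, a finite state set $\xx$, and finite action sets $\uu^i$ with $|\uu^i|\ge2$. We write $\bU=\prod_i\uu^i$. Player $i$ has a cost function $c^i:\xx\times\bU\to\mathbb{R}$ and a discount factor $\beta^i$. The transition kernel is $P(x'\mid x,u)$. A repeated game is the case $|\xx|=1$.

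\medskip
\noindent\textbf{Notation.} For $W\subseteq[n]$, superscripts $W$ and $-W$ select the components inside and outside $W$. For $m\ge0$, let $Z_m$ be the set of sequences $(x_0,u_0,\dots,x_{m-1},u_{m-1},x_m)$ in which every transition has positive probability. For $z\in Z_m$, let $x(z)$ be its last entry. If $m\ge1$, let $\tau(z)\in Z_{m-1}$ be the sequence obtained by deleting $(x_0,u_0)$.

\begin{definition}
For $M\ge1$, the \emph{game with recall $M$}, denoted $\GG_M$, has state set $Z_M$ and the same players, actions and discount factors as $\GG$. At state $z$, joint action $u$ costs player $i$ the amount $c^i(x(z),u)$ and leads to state $(\tau(z),u,x')$ with probability $P(x'\mid x(z),u)$. We put $\GG_0=\GG$.
\end{definition}

For $M\ge1$, each state of $\GG_M$ has the form $(w,u,x')$ with $(w,u)\in Z_{M-1}\times\bU$. We call $(w,u)$ its \emph{record}. Every element of $Z_{M-1}\times\bU$ is the record of some state. Two properties will be used repeatedly.
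\begin{itemize}
\item[(R1)] When $u$ is played at $z$, the costs and the law of the next state depend only on $(\tau(z),u)$.
\item[(R2)] When $u$ is played at $z$, the next state has record $(\tau(z),u)$.
\end{itemize}

\noindent\textbf{Policies and costs.} Unless stated otherwise, a policy of player $i$ is a map $\pi^i:Z_M\to\uu^i$. The set of these is $\Pi^i$, and $\mathbf\Pi=\prod_i\Pi^i$. For $\pi\in\mathbf\Pi$ and an initial state $z$, define
\[
V^j_\beta(\pi,z)=(1-\beta)\,E_z^\pi\sum_{t\ge0}\beta^tc^j(x_t,u_t)\quad(\beta<1),
\qquad
V^j_1(\pi,z)=\lim_{T\to\infty}\frac1T\,E_z^\pi\sum_{t<T}c^j(x_t,u_t).
\]
The \emph{regret} of player $j$ is
\[
\Reg^j_\beta(\pi)=\max_{z\in Z_M}\ \max_{\sigma^j\in\Pi^j}\ \big[V^j_\beta(\pi,z)-V^j_\beta((\sigma^j,\pi^{-j}),z)\big].
\]
We use two standard facts about finite Markov decision problems \citep{blackwell,puterman}. First, $V^j_\beta\to V^j_1$ as $\beta\uparrow1$, and hence $\Reg^j_\beta\to\Reg^j_1$. Second, for each $\beta\in(0,1]$ and each $\pi^{-j}$, some member of $\Pi^j$ is optimal from every state among all randomized, history-dependent policies. So zero regret excludes profitable deviations of every kind.

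\section{Graph Theoretic Structure}

\subsection{Satisficing Paths}

Let $\epsilon\ge0$. Player $j$ is \emph{$\epsilon$-satisfied} at $\pi$ if $\Reg^j_{\beta^j}(\pi)\le\epsilon$. If all players are $\epsilon$-satisfied, $\pi$ is a \emph{(pure) $\epsilon$-equilibrium}. We omit the prefix when $\epsilon=0$, and $\UnSat(\pi)$ denotes the set of players who are not satisfied at $\pi$.

An equilibrium of $\GG_M$ is optimal for every player after every history, so it is subgame perfect. Every pure Markov perfect equilibrium of $\GG$ is an equilibrium of $\GG_M$.

\begin{definition}
The \emph{$\epsilon$-satisficing graph} has vertex set $\mathbf\Pi$. It has an edge $\pi\to\sigma$ if $\sigma^j=\pi^j$ for every player $j$ who is $\epsilon$-satisfied at $\pi$. An \emph{$\epsilon$-satisficing path} is a walk in this graph. The game is a \emph{GenWAG} if a satisficing path leads from each joint policy to an equilibrium.
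\end{definition}

This is the multi-agent satisficing graph of \citet{source}, with policies as actions. It is the graph traversed by their learning algorithm. They also consider paths on which one player moves at a time, and we return to those at the end of Section~\ref{sec:any}.

\subsection{Closed Faces and a Counterexample}

\begin{definition}
For $W\subseteq[n]$ and $\pi\in\mathbf\Pi$, the set $F(W,\pi)=\{\sigma\in\mathbf\Pi:\sigma^{-W}=\pi^{-W}\}$ is a \emph{face}. It is \emph{closed} if $\UnSat(\sigma)\subseteq W$ for all $\sigma\in F(W,\pi)$.
\end{definition}

No satisficing path leaves a closed face. A closed face without an equilibrium therefore prevents a game from being a GenWAG.

\begin{example}\label{ex:trap}
Consider the repeated game with four players, actions $\{0,1\}$, and costs
\[
c^1=c^2=\mathbf 1\{u^1\ne u^2\},\qquad
(c^3,c^4)=\begin{cases}(u^3,\ u^4),&u^1=0,\\ (\mathbf 1\{u^3\ne u^4\},\ \mathbf 1\{u^3=u^4\}),&u^1=1.\end{cases}
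\]
Perturb each cost arbitrarily by at most $\kappa<1/4$. Playing $(0,0,0,0)$ at all states is an equilibrium of $\GG_M$ for every $M\ge0$ and all discount factors in $(0,1)$.

Let $F$ be the face in which players 1 and 2 always play $1$. It contains no equilibrium. Indeed, within $F$, each of players 3 and 4 can hold its cost to at most $\kappa$ in every period. At an equilibrium, both would have normalized cost at most $\kappa$ from every state. Averaging over an invariant distribution would give each a long-run cost of at most $\kappa$. But their costs sum to at least $1-2\kappa>2\kappa$ in every period.

\begin{itemize}
\item[(a)] \emph{Recall is needed.} If $M=0$, then $F$ is closed for all discount factors.
\item[(b)] \emph{Patience is needed.} For any $M$, the face $F$ is closed if $\beta^1,\beta^2\le1-2\kappa$. For $j\in\{1,2\}$, conforming costs at most $\kappa$, while deviating now costs at least $(1-\beta^j)-\kappa\ge\kappa$.
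\item[(c)] \emph{Genericity is needed.} If $\kappa=0$, then by (b) the face $F$ is closed for all $M$ and all discount factors.
\item[(d)] \emph{Experimentation is needed.} Against constant policies, the unique best reply is the constant stage best reply. A best reply path from a constant joint policy in $F$ therefore stays in $F$. So $\GG_M$ is never weakly acyclic under strict best replies in the sense of \citet{AY}.
\end{itemize}
\end{example}

\section{Generic Games with Patient Players}\label{sec:main}

From now on $M\ge1$. Let $C$ be a recurrent class of the Markov chain induced on $Z_M$ by some $\pi\in\mathbf\Pi$, and let $\mu$ be its invariant distribution. Its \emph{occupation measure} on $\xx\times\bU$ is
\[
m(x,u)=\mu\{z\in C:\ x(z)=x,\ \pi(z)=u\}.
\]
The average cost of player $j$ on $C$ is $\langle m,c^j\rangle$. There are finitely many occupation measures, and they do not depend on the costs.

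\begin{definition}
The costs are \emph{$M$-generic} if $\langle m,c^j\rangle\ne\langle m',c^j\rangle$ for every player $j$ and every two occupation measures $m,m'$ of $\GG_M$ with disjoint supports.
\end{definition}

For any kernel $P$, this excludes finitely many hyperplanes. Lebesgue-almost all costs are thus $M$-generic for all $M$ at once. For a repeated game with $M=1$, the condition says that no player has the same mean cost on two disjoint nonempty sets of joint actions.

\begin{theorem}\label{thm:main}
Let $M\ge1$ and let the costs be $M$-generic. There exist $\beta_0<1$ and $\epsilon_0>0$, depending only on $M$, $P$ and the costs, such that the following holds for all $\beta^1,\dots,\beta^n\in(\beta_0,1]$ and all $\epsilon\in[0,\epsilon_0]$. If $\pi$ is not an $\epsilon$-equilibrium of $\GG_M$ and $\sigma$ is any joint policy, then there is an $\epsilon$-satisficing path
\[
\pi\to\pi_1\to\pi_2\to\sigma .
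\]
In particular, $\GG_M$ is a GenWAG if and only if it has a pure equilibrium. This is the case whenever $\GG$ has a pure Markov perfect equilibrium.
\end{theorem}

The proof uses two lemmas. The first shows that a satisfied player always has a deviation that can be recognized from the state. The second builds a policy that rewards this deviation. Both assume $M$-generic costs.

\subsection{Deviations Can Be Recognized}

\begin{lemma}\label{lem:exit}
Suppose $\Reg^j_1(\pi)=0$. Let $D$ be a nonempty union of recurrent classes of $\pi$, all with the same average cost $\gamma$ for player $j$. Then there exist $z\in D$ and $v\in\uu^j$ such that playing $(v,\pi^{-j}(z))$ at $z$ leaves $D$ with positive probability.
\end{lemma}

\begin{pf}
Suppose that no action of player $j$ leads out of $D$. Call $y(z)=(\tau(z),\pi^{-j}(z))$ the \emph{context} of $z$, and let $K=y(D)$. By (R1), when $j$ plays $v$ at $z\in D$, its cost and the law of the next context depend only on $(y(z),v)$. Denote them by $c(y,v)$ and $p(\cdot\mid y,v)$. Let $\mathcal F$ be the set of probability vectors $\nu$ on $K\times\uu^j$ such that
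\[
\sum_v\nu(y',v)=\sum_{y,v}\nu(y,v)\,p(y'\mid y,v)\qquad\text{for all }y'\in K .
\]

\emph{Step 1: $\langle\nu,c\rangle\ge\gamma$ for all $\nu\in\mathcal F$.} Start from a random state of $D$ whose context has the marginal law of $\nu$, and let $j$ draw its actions from $\nu(\cdot\mid y)$. The pair (context, action) then has law $\nu$ at all times, so the expected average cost is $\langle\nu,c\rangle$. On the other hand, $V^j_1(\pi,\cdot)=\gamma$ on $D$ and the regret is zero. Hence no policy achieves less than $\gamma$ from a state of $D$.

\emph{Step 2: equality holds at a point of full support.} Let $\mu$ be an invariant distribution of $\pi$ with support $D$, and put
\[
\nu_0(y,v)=\mu\{z:\ y(z)=y,\ \pi^j(z)=v\}.
\]
Then $\nu_0\in\mathcal F$ and $\langle\nu_0,c\rangle=\gamma$. Fix $z\in D$ and $v\in\uu^j$, and let $u=(v,\pi^{-j}(z))$. Playing $u$ at $z$ leads to some state $z''\in D$ with record $(\tau(z),u)$. Since $z''$ is recurrent under $\pi$, it is entered under $\pi$ from some $z'\in D$. By (R2), $\tau(z')=\tau(z)$ and $\pi(z')=u$. Thus $\nu_0(y(z),v)\ge\mu(z')>0$.

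\emph{Step 3: contradiction.} Let $\nu\in\mathcal F$. By Step 2, $(1+\lambda)\nu_0-\lambda\nu\in\mathcal F$ for small $\lambda>0$. Applying Step 1 to this point gives $\langle\nu,c\rangle\le\gamma$. Hence $\langle\nu,c\rangle=\gamma$ throughout $\mathcal F$.

Now let $j$ play a constant action $v$ against $\pi^{-j}$. The set $D$ is closed for this chain, so it contains a recurrent class. The invariant distribution of that class defines a point of $\mathcal F$, so its average cost is $\gamma$. Two different constant actions thus give occupation measures with disjoint supports and equal cost. This contradicts genericity.
\end{pf}

\subsection{Trigger Policies}

Fix a nonempty set $W\subseteq[n]$ and policies $\pi^{-W}$ for the other players. For $a\in\uu^W$, let $Y_a$ be the set of recurrent states when $W$ plays $a$ at every state and the others follow $\pi^{-W}$. In each state of $Y_a$, the most recent action of $W$ is $a$. The sets $Y_a$ are therefore disjoint. Let $Y$ be their union. By a \emph{class} we mean a recurrent class of one of these chains.

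For each player $j\in[n]$, let $\gamma_j$ be the largest average cost of $j$ over all classes, and let $D_j$ be the union of the classes that attain it. Classes in different sets $Y_a$ have occupation measures with disjoint supports. By genericity, there is a single $a_j\in\uu^W$ with $D_j\subseteq Y_{a_j}$. We call $a_j$ the \emph{worst action} of $W$ for $j$.

For $b\in\uu^W$, define the \emph{trigger policy}
\[
\sigma^W_b(z)=\begin{cases}a,&z\in Y_a,\\ b,&z\notin Y.\end{cases}
\]

\begin{lemma}\label{lem:trigger}
\begin{itemize}
\item[(a)] For every $j\in[n]$ with $a_j\ne b$, we have $\Reg^j_1(\sigma^W_b,\pi^{-W})>0$.
\item[(b)] If $W=\{i\}$, then $\Reg^i_1(\sigma^i_b,\pi^{-i})>0$ for every $b$.
\end{itemize}
\end{lemma}

\begin{pf}
Write $\sigma=(\sigma^W_b,\pi^{-W})$. Each class is a recurrent class of $\sigma$, with unchanged average costs. At a state outside $Y$, the group $W$ plays $b$. The next state records this action, so it lies in $Y_b$ or outside $Y$, and $W$ plays $b$ again. Thus, from any state outside $Y$, the group plays $b$ forever and the chain is absorbed in $Y_b$.

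(a) Since $a_j\ne b$, every class in $Y_b$ costs $j$ less than $\gamma_j$. So does every other class outside $D_j$. Therefore
\[
V^j_1(\sigma,z)=\gamma_j\quad(z\in D_j),\qquad V^j_1(\sigma,z)<\gamma_j\quad(z\notin D_j).
\]
Suppose $\Reg^j_1(\sigma)=0$. By Lemma~\ref{lem:exit}, at some state of $D_j$ player $j$ has an action that leaves $D_j$ with positive probability. Taking this action once and then returning to $\sigma^j$ gives an average cost below $\gamma_j$. This contradicts zero regret.

(b) From a state of $D_i$, player $i$ pays $\gamma_i$ under $\sigma$. If it plays a constant action $a\ne a_i$ instead, the chain is absorbed in $Y_a$, and it pays less.
\end{pf}

Part (a) explains why the frozen players cannot defeat the trigger. On $D_j$, player $j$ already has its worst long-run outcome, so no punishment is left to deter it.

\subsection{Three Steps Suffice}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
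Let $2\epsilon_0$ be the smallest positive number among the finitely many values $\Reg^j_1(\pi')$, $j\in[n]$, $\pi'\in\mathbf\Pi$. Choose $\beta_0<1$ so that $|\Reg^j_\beta(\pi')-\Reg^j_1(\pi')|<\epsilon_0$ for all $j$, all $\pi'$ and all $\beta\in(\beta_0,1]$. Then a player with $\Reg^j_1(\pi')>0$ is not $\epsilon$-satisfied at $\pi'$, and may move.

\emph{First step.} Let $i$ be a player who is not $\epsilon$-satisfied at $\pi$. Form the worst actions for the group $\{i\}$ against $\pi^{-i}$. Since $|\uu^i|\ge2$, some $b\in\uu^i$ is the worst action for at most $(n-1)/2$ of the other players. Put $\pi_1=(\sigma^i_b,\pi^{-i})$ and $W=\{j:\Reg^j_1(\pi_1)>0\}$. By both parts of Lemma~\ref{lem:trigger},
\[
|W|\ge1+\frac{n-1}{2}=\frac{n+1}{2}.
\]

\emph{Second step.} Form the worst actions for the group $W$ against $\pi_1^{-W}$. We have
\[
|\uu^W|\ge2^{|W|}\ge2|W|>n ,
\]
so some $b'\in\uu^W$ is the worst action for no player. Put $\pi_2=(\sigma^W_{b'},\pi_1^{-W})$. By Lemma~\ref{lem:trigger}(a), $\Reg^j_1(\pi_2)>0$ for all $j\in[n]$.

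\emph{Third step.} No player is $\epsilon$-satisfied at $\pi_2$, so $\pi_2\to\sigma$ is an edge.
\end{pf}

\noindent\textit{Remark.} \citet{source} ask for general results on $\epsilon$-satisficing paths in pure or mixed strategies. Theorem~\ref{thm:main} gives one in pure strategies. Its tolerance is measured in normalized costs. In their unnormalized scale it equals $\epsilon_0/(1-\beta)$, which grows without bound as $\beta\uparrow1$.

\section{A Characterization for Arbitrary Discount Factors}\label{sec:any}

By Example~\ref{ex:trap}(b), closed faces can trap impatient players. We now show that with recall they are the only obstacle. Fix discount factors in $(0,1)$. Let $Q^i_\pi(z,v)$ be the normalized cost of player $i$ from state $z$ if it plays $v$ once and then follows $\pi^i$, while the others follow $\pi^{-i}$. By dynamic programming, $i$ is satisfied at $\pi$ if and only if $\pi^i(z)$ minimizes $Q^i_\pi(z,\cdot)$ for every $z$. In that case, every selection of minimizers is a best reply.

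\begin{assumption}\label{as:unique}
For each $i$ and $\pi^{-i}$, exactly one policy in $\Pi^i$ is a best reply.
\end{assumption}

Suppose that $c^i(x,\cdot,u^{-i})$ is one-to-one for all $i$, $x$ and $u^{-i}$. For $v\ne v'$, the difference $Q^i_\pi(z,v)-Q^i_\pi(z,v')$ is then a rational function of $\beta^i$ that is nonzero at $0$. So the assumption holds for all but finitely many values of each $\beta^i$.

Let $L=|Z_{M-1}||\bU|$ be the number of records. We say that $\pi$ \emph{uses} the records $(\tau(z),\pi(z))$, $z\in Z_M$.

\begin{lemma}\label{lem:half}
Under Assumption~\ref{as:unique}, if player $i$ is satisfied at $\pi$, then no two records used by $\pi$ differ only in the $i$th component of their last joint action. In particular, at least $L/2$ records are unused.
\end{lemma}

\begin{pf}
By (R1), $Q^i_\pi(z,\cdot)$ depends on $z$ only through $(\tau(z),\pi^{-i}(z))$. The same is then true of its unique minimizer $\pi^i(z)$.
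\end{pf}

A \emph{witness} for an unsatisfied player $k$ is a pair $(z,v)$ with $Q^k_\pi(z,v)<Q^k_\pi(z,\pi^k(z))$. We say that it \emph{protects} two records: the record of $z$, and $(\tau(z),(v,\pi^{-k}(z)))$. Given one witness for each unsatisfied player, call a state \emph{free} if its record is neither used nor protected. By (R2), the two plays compared by a witness never visit a free state. Hence
\begin{equation}\label{eq:free}
\text{changing actions at a free state leaves every unsatisfied player unsatisfied.}
\end{equation}

\begin{theorem}\label{thm:faces}
Let Assumption~\ref{as:unique} hold, and let $L>4(n-1)$. The joint policies reachable from $\pi$ by satisficing paths form the smallest closed face containing $\pi$, and each is reachable in at most $n$ steps. Thus $\GG_M$ is a GenWAG if and only if every closed face contains an equilibrium.
\end{theorem}

The condition on $L$ fails only for repeated $2\times2$ and $2\times2\times2$ games with $M=1$.

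\medskip
\begin{pf}
We first show that a face $F(W,\pi)$ that is not closed contains some $\sigma$ with $\UnSat(\sigma)\supsetneq W$. Start with any $\sigma$ in the face at which a player outside $W$ is unsatisfied. Suppose some $i\in W$ is satisfied at $\sigma$. Witnesses for the unsatisfied players protect at most $2(n-1)<L/2$ records, so Lemma~\ref{lem:half} provides a free state. Change the action of $i$ at that state. By Assumption~\ref{as:unique}, $i$ becomes unsatisfied. By \eqref{eq:free}, all previously unsatisfied players remain so. Repeating this proves the claim.

If $\pi$ is an equilibrium, then $\{\pi\}$ is a closed face and there is nothing to prove. Otherwise put $\pi_0=\pi$ and $W_0=\UnSat(\pi)$. As long as $F(W_k,\pi_k)$ is not closed, use the claim to choose $\pi_{k+1}$ in it with $W_{k+1}:=\UnSat(\pi_{k+1})\supsetneq W_k$. This is a satisficing path, and it stops at some $k\le n-1$. The final face is closed and contains $\pi$, and all its members are one step from $\pi_k$. Since no path leaves a closed face, this face is the reachable set, and it lies in every closed face containing $\pi$.
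\end{pf}

An equilibrium of the subgame played by $W$ on a closed face $F(W,\pi)$ is an equilibrium of the whole game. So, under the hypotheses of Theorem~\ref{thm:faces}, $\GG_M$ is a GenWAG if each of its induced subgames has a pure equilibrium. \citet{source} show that without recall even strict equilibria in all induced subgames are not enough. Closed faces correspond to the trap spaces of Boolean networks, for which \citet{GPR} obtain a similar description of reachability by giving memory to the update rule.

\medskip
\noindent\textit{Remark (one mover at a time).} Let Assumption~\ref{as:unique} hold and let $L>4n+2$, which is automatic for $n\ge5$. Then any edge $\pi\to\sigma$ can be replaced by a satisficing path on which one player moves at a time.

To see this, suppose first that $\pi$ leaves more than $2n$ records unused, so that a free state exists. Go through $W=\UnSat(\pi)$ in decreasing order. Let player $k$ change its action at the free state, if necessary, so that it would not be best responding if the members of $W$ below $k$ switched to $\sigma$. These moves are allowed by \eqref{eq:free}. Now let the members of $W$ switch to $\sigma$ in increasing order. Each is unsatisfied at its turn.

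If at most $2n$ records are unused, move toward $\sigma$ by changing one action at one state at a time. Each change alters the number of unused records by at most one. Stop on reaching $\sigma$, or when this number equals $2n+1$. Since $2n+1<L/2$, Lemma~\ref{lem:half} shows that all players are unsatisfied throughout. The first case then finishes the path.

\section{A Polynomial Bound on Patience}

The threshold $\beta_0$ in Theorem~\ref{thm:main} depends on gaps between average costs, and these can be exponentially small in the size of the game. We now obtain a polynomial threshold in a smoothed model, in the spirit of \citet{ST}. The model includes every repeated game whose bounded costs are chosen adversarially and then slightly perturbed at random.

\begin{theorem}\label{thm:smoothed}
Let $\GG$ have deterministic transitions $x'=f(x,u)$, and let $N=|\xx||\bU|>4(n-1)$. Let the costs $c^j(x,u)$ be independent random variables in $[0,1]$ with densities bounded by $\phi$. Fix $\eta\in(0,1)$ and discount factors in $[1-\theta,1)$, where
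\[
\theta=\frac{\eta^2}{48\,n^4\phi N^{10}} .
\]
With probability at least $1-\eta$, every joint policy of $\GG_1$ can be reached from every non-equilibrium joint policy in at most $n$ satisficing steps.
\end{theorem}

\begin{pf}
Identify the state $(x,u,f(x,u))$ with its record $(x,u)$. The cost paid by $j$ in a period is then $c^j$ evaluated at the next state. Let $P_\pi$ be the transition matrix of $\pi$. Then $Q^j_\pi(z,v)$ is the coordinate of $(1-\beta^j)(I-\beta^jP_\pi)^{-1}c^j$ at the state to which $v$ leads. Different rows of an invertible matrix are different, so Assumption~\ref{as:unique} holds almost surely.

Suppose that the assumption holds and the conclusion fails. By Theorem~\ref{thm:faces}, there is a closed face $F(W,\pi)$ with $\varnothing\ne W\ne[n]$. Take $i\in W$ and $j\notin W$. Then
\begin{equation}\label{eq:dom}
j\text{ is satisfied at }(\sigma^i,\pi^{-i})\text{ for every }\sigma^i\in\Pi^i .
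\end{equation}
We show that \eqref{eq:dom} forces many approximate linear relations among the costs of $j$.

\emph{Step 1: a graph controlled by $i$.} Restrict $i$ to its first two actions. Form a directed multigraph on the vertex set $\xx\times\uu^{-i}$, which has at most $N/2$ elements. Each state $e=(x,u)$ in which $u^i$ is one of these two actions is an edge of weight $c^j(e)$, from $o(e)=(x,u^{-i})$ to $d(e)=(f(x,u),\pi^{-i}(e))$. Every vertex has two outgoing edges. When the others follow $\pi^{-i}$, the action of $i$ at state $e$ selects which edge out of $d(e)$ is the next state. All cycles below are simple, and $\mean(C)$ is the mean weight of a cycle $C$.

Consider a walk that consists of an initial segment followed by endless repetitions of a cycle $C$, where the segment and the cycle have at most $N$ edges in total. If its weights are $c_0,c_1,\dots$, the partial sums $S_t=\sum_{s\le t}(c_s-\mean(C))$ satisfy $|S_t|\le N$. So, with $\beta=\beta^j$,
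\begin{equation}\label{eq:abel}
\Big|(1-\beta)\sum_t\beta^tc_t-\mean(C)\Big|=(1-\beta)^2\Big|\sum_t\beta^tS_t\Big|\le N\theta .
\end{equation}

\emph{Step 2: many cycles are nearly worst.} Let $\zeta=2N\theta$, and choose a cycle $C$ that maximizes $\mean(C)-2\zeta|C|$. Then every cycle has mean at most $g:=\mean(C)+2\zeta N$.

Let $e$ and $e^+$ be consecutive edges of $C$, possibly equal. Obtain $e'$ from $e^+$ by changing the action of $j$. If $i$ follows $C$, all edges of $C$ are used records. So \eqref{eq:dom} and Lemma~\ref{lem:half} give $e'\notin C$.

Delete the edges of $C$. Every vertex keeps an outgoing edge. From $d(e')$ we can therefore reach a strongly connected component $B$ of the remaining graph that has at least one edge and that no remaining edge leaves. Let $C'$ be any cycle in $B$. There is a walk that starts with $e'$, takes a shortest path to $C'$ in the remaining graph, and then circles $C'$. Each edge on this walk has a single successor, and the walk avoids the edges of $C$. Hence one policy of $i$ follows both $C$ and this walk.

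Against this policy, at state $e$, player $j$ circles $C$ if it conforms, and it starts the other walk if it deviates once. By \eqref{eq:dom} and \eqref{eq:abel},
\begin{equation}\label{eq:near}
\mean(C')\ge\mean(C)-\zeta .
\end{equation}
The choice of $C$ now gives $2\zeta(|C|-|C'|)\le\zeta$, so $|C'|\ge|C|$.

Let $H=B\cup C$, and let $k$ be its number of vertices. Since $B$ has at least $|C|$ vertices, it has at least $k/2$. Both outgoing edges of each vertex of $B$ lie in $H$, and each other vertex of $H$ has one outgoing edge in $H$. Thus $H$ has at least $3k/2$ edges.

\emph{Step 3: the weights on $H$ lie near a small subspace.} The edge lengths $g-c^j(e)$ admit no negative cycle. So there is a function $h$ on the vertices such that, for every edge $e$,
\[
s(e):=g-c^j(e)+h(o(e))-h(d(e))\ge0 .
\]
Every edge of $H$ lies on $C$ or on a cycle of $B$. By \eqref{eq:near}, the sum of $s$ around such a cycle is at most $N(2\zeta N+\zeta)\le6N^3\theta=:\lambda$. Hence $(c^j(e))_{e\in H}$ is within $\lambda$, in the maximum norm, of the linear space
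\[
\mathcal L_H=\big\{\big(g'+h'(o(e))-h'(d(e))\big)_{e\in H}:\ g'\in\mathbb R,\ h'\in\mathbb R^k\big\}.
\]
Its dimension $r$ is at most $k$, because adding a constant to $h'$ has no effect.

\emph{Step 4: a union bound.} Fix $i$, $j$ and a possible graph $H$ with $k$ vertices. In a matrix whose columns form a basis of $\mathcal L_H$, choose $r$ rows with determinant of largest absolute value. By Cramer's rule, every other row is a combination of these with coefficients in $[-1,1]$. Condition on the $r$ corresponding costs. Step 3 confines each of the other costs on $H$, of which there are at least $k/2$, to an interval of length $2(r+1)\lambda\le2N\lambda$. Since $2N\lambda\phi\le1$, this has probability at most
\[
(2N\lambda\phi)^{k/2}=\Big(\frac{\eta}{2n^2N^3}\Big)^{k}.
\]
There are at most $N^k$ choices for the vertex set of $H$. Each of the $2k$ edges out of these vertices is either absent from $H$ or ends at one of $k$ vertices. This gives at most $N^k(k+1)^{2k}\le N^{3k}$ graphs. The probability of failure is therefore at most $n^2\sum_{k\ge1}(\eta/2n^2)^k\le\eta$.
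\end{pf}

We have not optimized the power of $N$. The order $1/\phi$ is necessary, as Example~\ref{ex:trap}(b) shows after the costs are rescaled to $[0,1]$.

\section{Implications for Multi-Agent Reinforcement Learning}

\subsection{Recall without Action Sharing}

The state of $\GG_M$ contains past joint actions, which independent learners do not observe. For generic costs they do not need to. Outside finitely many hyperplanes, each $c^i$ is one-to-one on $\xx\times\bU$. In that case
\[
\big(c^i(x_{t-M},u_{t-M}),\ \dots,\ c^i(x_{t-1},u_{t-1}),\ x_t\big)
\]
is a one-to-one relabelling of the state of $\GG_M$. Player $i$ can index its Q-factors and its policy by these labels. It needs the list of labels, just as a tabular learner needs the list of states, but it never has to decode them. For $M=1$, the player simply appends its last realized cost to the current state.

\subsection{Algorithm and Convergence}

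We run Algorithm~1 of \citet{source} on $\GG_M$. Time is divided into phases of lengths $T_0,T_1,\dots$. In phase $k$, player $i$ follows a baseline policy $\pi^i_k$, except that in each period it plays a uniformly random action with probability $\rho^i$. Meanwhile it runs Q-learning on its own actions and costs. At the end of the phase, it tests whether its baseline action is within $\delta^i$ of the smallest learned Q-factor at every state. If the test is passed, it keeps its baseline. If not, with probability $e^i\in(0,1)$ it draws a new baseline uniformly from $\Pi^i$.

We allow one optional addition. Player $i$ may fix a set $\Lambda^i\subseteq\Pi^i$ of policies that it is willing to settle on, and treat the test as failed whenever $\pi^i_k\notin\Lambda^i$. The choice $\Lambda^i=\Pi^i$ is the original algorithm. Let $\mathbf E$ be the set of equilibria of $\GG_M$ that lie in $\prod_i\Lambda^i$.

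\begin{assumption}\label{as:comm}
Every state of $\GG$ can be reached from every state with positive probability under some sequence of joint actions.
\end{assumption}

The game $\GG_M$ inherits this property: to reach $z$, go to its first entry and then follow $z$. We may therefore use the following estimate for the Q-learning step \citep[Appendix~B]{AY}. If the tolerances $\delta^i>0$ are small enough, and the probabilities $\rho^i>0$ are then small enough, then for each $\xi>0$ there is a length $T(\xi)$ with the following property. Whatever the history before a phase of length at least $T(\xi)$, with probability at least $1-\xi$ the Q-factor test at its end is passed by exactly the satisfied players.

\begin{theorem}\label{thm:learning}
Let the costs be $M$-generic, let $\beta^1,\dots,\beta^n\in(\beta_0,1)$, and let Assumption~\ref{as:comm} hold. Choose $\delta^i$ and $\rho^i$ as above, and let $T_k\ge T(2^{-k-1})$. If $\mathbf E\ne\varnothing$, then almost surely the baseline $\pi_k$ is eventually constant and belongs to $\mathbf E$. If $\pi_0\notin\mathbf E$, then every member of $\mathbf E$ is the limit with positive probability.
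\end{theorem}

\begin{pf}
Fix $\pi_\star\in\mathbf E$ and put $p=\prod_ie^i/|\Pi^i|$. At any $\pi\notin\mathbf E$, correct tests leave some player free to revise. This is all that the first step in the proof of Theorem~\ref{thm:main} requires, so three revisions lead from $\pi$ to $\pi_\star$. Each occurs with conditional probability at least $p/2$. Hence, whenever $\pi_k\notin\mathbf E$, the conditional probability that $\pi_{k+3}=\pi_\star$ is at least $(p/2)^3$. It follows that $\mathbf E$ is almost surely visited infinitely often.

By the Borel--Cantelli lemma, only finitely many phases end with an incorrect test. The first visit to $\mathbf E$ after the last of these is permanent. Finally, if $\pi_0\notin\mathbf E$, the limit is $\pi_\star$ with probability at least $(p/2)^3\prod_{k\ge3}(1-2^{-k-1})>0$.
\end{pf}

If $\Lambda^i$ consists of the policies that depend only on $x(z)$, then $\mathbf E$ is the set of pure Markov perfect equilibria of the original game. Recall is then used only during the search. For a normal-form game, this choice makes $\mathbf E$ the set of pure Nash equilibria, and the discount factor is just a parameter of the algorithm.

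\subsection{Repeated Games}

Recall also creates equilibria. Consider a repeated game with a common discount factor $\beta$, and let
\[
\mathcal V=\Big\{v\in\mathrm{conv}\{(c^1(u),\dots,c^n(u)):u\in\bU\}:\ v^i<\max_{u^{-i}}\min_{u^i}c^i(u)\text{ for all }i\Big\}.
\]
We use Theorem~1 of \citet{BCS}, stated here for costs. If $\mathcal V$ has nonempty interior, then for each $\alpha>0$ there exist $M\ge1$ and $\beta_1<1$ with the following property. For all $\beta\in(\beta_1,1)$ and $v\in\mathcal V$, some pure subgame perfect equilibrium that depends only on the last $M$ joint actions has normalized costs within $\alpha$ of $v$.

\begin{corollary}\label{cor:folk}
For almost every stage game with $\mathcal V\ne\varnothing$, and every $\alpha>0$, there exists $M$ such that the following holds for all $\beta$ close enough to one. With $\Lambda^i=\Pi^i$, the learners of Theorem~\ref{thm:learning} converge almost surely to a subgame perfect equilibrium from every initial joint policy. Moreover, let $v\in\mathcal V$ and let $\pi_0$ be any non-equilibrium joint policy. With positive probability, the limit has normalized costs within $2\alpha$ of $v$ from some state.
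\end{corollary}

\begin{pf}
Almost all costs are $M$-generic for all $M$. Since $|\bU|\ge n+1$, almost all costs also have a full-dimensional convex hull, and then a nonempty $\mathcal V$ has nonempty interior. After its first $M$ periods, the equilibrium given by the cited theorem is an equilibrium of $\GG_M$ started at some state. Omitting those periods changes normalized costs by $O(1-\beta^M)$, which is below $\alpha$ for $\beta$ near one. Assumption~\ref{as:comm} is trivial here, so Theorem~\ref{thm:learning} applies.
\end{pf}

The stage game in Corollary~\ref{cor:folk} need not have a pure Nash equilibrium. The hypothesis $\mathcal V\ne\varnothing$ is close to necessary, since the cost vector of any pure equilibrium is feasible and satisfies the weak form of the inequalities defining $\mathcal V$.

\section{Conclusion}

For generic stochastic games with recall and sufficiently patient players, generalized weak acyclicity is equivalent to the existence of a pure equilibrium, and three satisficing steps suffice for any number of players. For less patient players with unique best replies, closed faces are the only obstacle. These results concern pure policies, and they do not settle the existence of $\epsilon$-satisficing paths in mixed strategies. Short paths also do not imply fast learning, because uniform resampling may take exponentially long to find them. We do not know whether the polynomial bound on patience extends to random transitions.

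\begin{thebibliography}{99}

\bibitem[Abreu(1988)]{abreu}
D.~Abreu. On the theory of infinitely repeated games with discounting. \emph{Econometrica}, 56:383--396, 1988.

\bibitem[Arslan and Y\"uksel(2017)]{AY}
G.~Arslan and S.~Y\"uksel. Decentralized Q-learning for stochastic teams and games. \emph{IEEE Transactions on Automatic Control}, 62:1545--1558, 2017.

\bibitem[Ashkenazi-Golan et~al.(2024)]{AMPP}
G.~Ashkenazi-Golan, D.~Mergoni Cecchelli, E.~Plumb, and C.~Possnig. The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem. arXiv:2411.12725, 2024.

\bibitem[Barlo et~al.(2016)]{BCS}
M.~Barlo, G.~Carmona, and H.~Sabourian. Bounded memory folk theorem. \emph{Journal of Economic Theory}, 163:728--774, 2016.

\bibitem[Blackwell(1962)]{blackwell}
D.~Blackwell. Discrete dynamic programming. \emph{Annals of Mathematical Statistics}, 33:719--726, 1962.

\bibitem[Foster and Young(2003)]{FY}
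D.~P. Foster and H.~P. Young. Learning, hypothesis testing, and Nash equilibrium. \emph{Games and Economic Behavior}, 45:73--96, 2003.

\bibitem[Friedman(1971)]{friedman}
J.~W. Friedman. A non-cooperative equilibrium for supergames. \emph{Review of Economic Studies}, 38:1--12, 1971.

\bibitem[Gadouleau et~al.(2024)]{GPR}
M.~Gadouleau, L.~Paulev\'e, and S.~Riva. Bringing memory to Boolean networks: a unifying framework. arXiv:2404.03553, 2024.

\bibitem[Hart and Mas-Colell(2006)]{HM}
S.~Hart and A.~Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. \emph{Games and Economic Behavior}, 57:286--303, 2006.

\bibitem[Jaggard et~al.(2014)]{jaggard}
A.~D. Jaggard, N.~Lutz, M.~Schapira, and R.~N. Wright. Self-stabilizing uncoupled dynamics. arXiv:1403.5791, 2014.

\bibitem[Johnston et~al.(2023)]{JSST}
T.~Johnston, M.~Savery, A.~Scott, and B.~Tarbush. Game connectivity and adaptive dynamics. arXiv:2309.10609, 2023.

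\bibitem[Johnston et~al.(2026)]{JSST2}
T.~Johnston, M.~Savery, A.~Scott, and B.~Tarbush. Game connectivity and adaptive dynamics in many-action games. arXiv:2601.05965, 2026.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[Spielman and Teng(2004)]{ST}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51:385--463, 2004.

\bibitem[Yongacoglu et~al.(2023)]{YAY}
B.~Yongacoglu, G.~Arslan, and S.~Y\"uksel. Satisficing paths and independent multi-agent reinforcement learning in stochastic games. \emph{SIAM Journal on Mathematics of Data Science}, 5, 2023.

\bibitem[Yongacoglu et~al.(2024a)]{paths}
B.~Yongacoglu, G.~Arslan, L.~Pavel, and S.~Y\"uksel. Paths to equilibrium in games. arXiv:2403.18079, 2024.

\bibitem[Yongacoglu et~al.(2024b)]{source}
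B.~Yongacoglu, G.~Hickey, G.~Arslan, L.~Pavel, and S.~Y\"uksel. Satisficing paths to equilibrium, generalized weakly acyclic games, and learning. arXiv:2403.18086, 2024.

\bibitem[Young(1993)]{young93}
H.~P. Young. The evolution of conventions. \emph{Econometrica}, 61:57--84, 1993.

\bibitem[Young(2009)]{young09}
H.~P. Young. Learning by trial and error. \emph{Games and Economic Behavior}, 65:626--643, 2009.

\end{thebibliography}
\end{document}
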